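\documentclass[11pt,runningheads,a4paper]{llncs}

\usepackage{amsmath,amssymb}
\usepackage{url}
\providecommand{\keywords}[1]{\par\addvspace\baselineskip
\noindent\textbf{Keywords:}\enspace\ignorespaces#1}
\newcommand{\F}{\mathbb{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cZ}{\mathcal{Z}}

\begin{document}

\mainmatter

\title{The Bit Complexity, under SETH, of One Coefficient of the Characteristic Polynomial of a Tree, a Cograph or a Diagonal Matrix}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{One Coefficient of the Characteristic Polynomial}
\authorrunning{}
\institute{}

\maketitle

\begin{abstract}
The characteristic polynomials of trees and threshold graphs can be computed with nearly linearly many arithmetic operations, and with $n^{2+o(1)}$ bit operations. A single coefficient has only $O(n\log n)$ bits, so one might hope to obtain it much faster. We show that, assuming the Strong Exponential Time Hypothesis (SETH) for randomized algorithms, there is no $\varepsilon>0$ for which a prescribed coefficient can be computed exactly with $O(n^{2-\varepsilon})$ bit operations for any of the following inputs: adjacency matrices of trees, adjacency matrices of cographs, Laplacian matrices of threshold graphs, and weighted threshold graph matrices with entries in $\{0,\dots,n\}$, even diagonal ones. The exponent 2 is optimal in each case. In particular, under this hypothesis, one elementary symmetric polynomial of $n$ small integers is essentially as expensive as all of them together, and the same holds for the numbers of $k$-edge matchings of a tree. The case of adjacency matrices of unweighted threshold graphs remains open.
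\keywords{Characteristic Polynomial, Bit Complexity, Fine-Grained Complexity, Threshold Graphs, Trees, Cographs}
\end{abstract}

\section{Introduction}

For a graph $G$ with $n$ vertices and adjacency matrix $A$, let $\chi(G,\lambda)=\det(\lambda I-A)$ be its characteristic polynomial. We also use the reversed polynomial $P_G(t)=\det(I-tA)$, which has the same coefficients. For general matrices, the characteristic polynomial can be computed within the arithmetic cost of matrix multiplication \cite{KG85,NP21}, even without divisions \cite{Villard26}. Structured graphs allow much faster algorithms. F\"urer obtained $O(n\log^2 n)$ arithmetic operations for trees \cite{Furer14}, and then for threshold graphs and weighted threshold graph matrices \cite{Furer15}, improving a quadratic algorithm of Jacobs et al.\ \cite{JTT14} for threshold graphs. As he points out in \cite[Sect.~4]{Furer15}, these operations are applied to long numbers, and the bit complexity of his algorithm is $n^{2+o(1)}$.

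For the whole polynomial, a quadratic bound is no surprise, since there are $n$ long coefficients to write down. Often, however, only one coefficient is wanted. It could be the number of matchings with $k$ edges in a tree, or the elementary symmetric polynomial
\[ e_k(a_1,\dots,a_n)=\sum_{i_1<\dots<i_k}a_{i_1}\cdots a_{i_k} \]
of integers $a_i\in\{0,\dots,n\}$. Now input and output have $O(n\log n)$ bits, and the answer can be computed in nearly linear time modulo any prime of $O(\log n)$ bits. In similar situations, one term has turned out to be cheaper than all terms. Harvey \cite{Harvey14} computes the $n$th Bernoulli number with $n^{4/3+o(1)}$ bit operations, although the first $n$ of them have quadratic total length. Kinoshita and Li \cite{KL24} compose power series in nearly linear time by extracting a coefficient of a bivariate rational function without expanding it.

We show that no such saving is possible here, unless the Strong Exponential Time Hypothesis (SETH) fails for randomized algorithms. Call a problem \emph{quadratically hard} if this hypothesis excludes, for every $\varepsilon>0$, a bounded-error algorithm with bit complexity $O(n^{2-\varepsilon})$. We prove that computing the $k$th coefficient of the characteristic polynomial exactly, with $k$ part of the input, is quadratically hard for
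\begin{itemize}
\item diagonal matrices, and hence weighted threshold graph matrices, with entries in $\{0,\dots,n\}$ (Theorem~\ref{thm:ek} and Corollary~\ref{cor:weighted}),
\item Laplacian matrices of threshold graphs (Theorem~\ref{thm:lap}),
\item adjacency matrices of trees, and adjacency matrices of cographs (Theorem~\ref{thm:main}).
\end{itemize}
In all these cases the whole polynomial can be computed with $n^{2+o(1)}$ bit operations. We know of no earlier superlinear lower bound, conditional or not, on the bit complexity of any of these single-coefficient problems. Our method does not cover the adjacency matrix of an unweighted threshold graph.

The idea is that one long integer answers many questions, one for each prime that might divide it. If a set of slightly more than $p$ integers meets every residue class modulo a prime $p$, then most of its elementary symmetric polynomials are divisible by $p$. We construct one set for which about $n$ different primes each check about $n$ different truth assignments of a formula in this way.

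We use the notation of \cite{Furer15}. For $b\in\{0,1\}^{n-1}$, the threshold graph $G_b$ \cite{CH77} has vertices $1,\dots,n$, and vertices $i<j$ are adjacent exactly when $b_i=1$. A weighted threshold graph matrix has the entry $b_{\min(i,j)}$ in each position $(i,j)$ with $i\neq j$, and arbitrary diagonal entries $d_1,\dots,d_n$. Both are given by these sequences. Cographs are the graphs built from single vertices by disjoint unions and joins, and they are given by such an expression. The Laplacian matrix of a graph is its diagonal matrix of degrees minus its adjacency matrix. Time means bit complexity on a random access machine with logarithmic cost, so the lower bounds hold for multitape Turing machines too. Intervals are sets of integers, and logarithms are binary.

Section~2 reduces satisfiability to covering a grid by lines. Section~3 turns this covering problem into the divisibility of one coefficient. Threshold graphs are treated in Section~4, and trees and cographs in Section~5. Section~6 records the matching upper bounds, and Section~7 lists open problems.

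\section{Covering a Grid by Lines}

Throughout, SETH \cite{IP01} means the following statement. For every $\varepsilon>0$ there is a $\kappa$ such that no bounded-error randomized algorithm decides the satisfiability of $\kappa$-CNF formulas with $v$ variables in time $O(2^{(1-\varepsilon)v})$.

We need the Sparsification Lemma \cite{IPZ01}. For every $\kappa$ and $\eta>0$ there is a constant $C$ such that a $\kappa$-CNF formula with $v$ variables can be rewritten, in time $2^{\eta v}v^{O(1)}$, as a disjunction of at most $2^{\eta v}$ $\kappa$-CNF formulas in the same variables with at most $Cv$ clauses each.

For an integer $Y\ge2$, we always write
\[ S=2^{\lceil(\log Y)^{2/3}\rceil}=Y^{o(1)},\qquad R=(S+1)^2\,Y=Y^{1+o(1)}. \]
A \emph{grid instance} consists of $Y$, a set $W\subseteq[0,Y)$ of columns, and a set
\[ \cL\subseteq[1,S]\times[0,(S+1)Y). \]
A pair $(s,c)\in\cL$ stands for the line $x+sy=c$. Note that $|\cL|+Y\le R$. A point $(x,y)\in W\times[0,Y)$ is \emph{free} if it lies on none of the lines. The instance is \emph{negative} if it has no free point. It is \emph{positive} if some row $y^*$ contains exactly one free point $(x^*,y^*)$.

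Suppose that a bounded-error algorithm distinguishes positive from negative instances in time $O(Y^{2-\varepsilon})$, where $0<\varepsilon<1$. We use it to decide a $\kappa$-CNF formula with $v$ variables and at most $Cv$ clauses. Here $\kappa$ and $C$ are fixed and $v$ is large. As in \cite{Williams05}, the variables are split into two halves.

Let $g=\lceil\sqrt v\,\rceil$ and $\ell=\lceil v/(2g)\rceil$. Partition the variables into blocks $X_1,\dots,X_g$ and $X'_1,\dots,X'_g$ of size at most $\ell$. A clause is \emph{crossing} if it meets both $X_i$ and $X'_i$ for some $i$. Each clause is crossing for at most $\kappa^2$ of the $g$ cyclic renumberings of the primed blocks. We can therefore choose a numbering with $O(\sqrt v)$ crossing clauses. For each assignment to the variables of these clauses that satisfies them, we replace them by unit clauses that fix this assignment. At the price of a factor $2^{O(\sqrt v)}$ in time, we may thus assume that no clause is crossing.

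Choose distinct primes $q_1,\dots,q_g$ between $2^\ell$ and $2^{\ell+1}$, and let
\[ Y=q_1\cdots q_g=2^{v/2+O(\sqrt v)}. \]
A point $(x,y)\in[0,Y)^2$ encodes an assignment. The block $X_i$ receives the lowest binary digits of $x\bmod q_i$, and $X'_i$ receives those of $(x+y)\bmod q_i$. By the Chinese Remainder Theorem, every assignment is encoded by some point.

For each clause, let $s$ be the least positive integer with
\[ s\equiv\begin{cases}
0 \pmod{q_i} & \mbox{if the clause meets $X_i$,}\\
1 \pmod{q_i} & \mbox{if the clause meets $X'_i$.}
\end{cases} \]
These conditions are consistent because the clause is not crossing. There are at most $\kappa$ of them, so $s\le2^{\kappa(\ell+1)}\le S$ for large $v$. The values of all variables of the clause can be read from the residues of the single number $c=x+sy$. We put $(s,c)$ into $\cL$ for every $c\in[0,(S+1)Y)$ whose residues falsify the clause. This takes time $Y^{1+o(1)}$ for all clauses together. A point now lies on no line if and only if it encodes a satisfying assignment.

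It remains to isolate a point, which we do by sampling in the manner of \cite{VV86}. Choose $j\in[1,\lceil\log Y\rceil+1]$ uniformly, and put each $x\in[0,Y)$ into $W$ independently with probability $2^{-j}$. An unsatisfiable formula always gives a negative instance. Otherwise some row has $f\ge1$ points on no line. With probability $\Omega(1/\log Y)$ we have $2^{j-2}<f\le2^{j-1}$. In that case, exactly one of these points has its column in $W$ with probability
\[ f\,2^{-j}(1-2^{-j})^{f-1}\ge\tfrac14\cdot\tfrac12 . \]
Hence the instance is positive with probability $\Omega(1/\log Y)$. An instance that is neither positive nor negative arises only from a satisfiable formula, so an arbitrary answer on it does no harm.

With $v^{O(1)}$ repetitions, we decide the formula in time $2^{(1-\varepsilon/2)v+o(v)}$ with error probability at most $2^{-v}$. The Sparsification Lemma with $\eta=\varepsilon/4$ then solves $\kappa$-SAT in time $2^{(1-\varepsilon/4)v+o(v)}$ for every $\kappa$. We have proved the following.

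\begin{theorem}\label{thm:grid}
Assuming SETH, there is no $\varepsilon>0$ for which a bounded-error algorithm distinguishes positive from negative grid instances in time $O(Y^{2-\varepsilon})$. \qed
\end{theorem}

We apply this theorem in the following form.

\begin{corollary}\label{cor:transfer}
Consider a problem whose answer on inputs of size $n$ is an integer of $O(n\log n)$ bits. Suppose that for every fixed $\delta>0$, a grid instance can be transformed in randomized time $Y^{1+\delta+o(1)}$ into a positive integer $\Pi$ and $Y^{o(1)}$ inputs of size at most $Y^{1+\delta+o(1)}$, with these properties.
\begin{enumerate}
\item[(i)] For a negative instance, $\Pi$ divides all the answers.
\item[(ii)] For a positive instance, with probability $\Omega(1/\log Y)$ some answer is not divisible by $\Pi$.
\end{enumerate}
Then the problem is quadratically hard.
\end{corollary}
\begin{proof}
Suppose the problem can be solved in time $O(n^{2-\varepsilon})$ with $0<\varepsilon<1$. Majority voting over $O(\log Y)$ runs reduces the error probability of a call to $1/Y$. Take $\delta=\varepsilon/4$, perform the transformation $O(\log Y)$ times, and divide every answer by the corresponding $\Pi$, which takes nearly linear time. This distinguishes positive from negative instances in time $Y^{(1+\varepsilon/4)(2-\varepsilon)+o(1)}=O(Y^{2-\varepsilon/2})$. \qed
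\end{proof}

\section{One Coefficient of a Product of Linear Factors}\label{sec:linear}

The following setup is shared by all our reductions. Fix $\delta>0$ and a grid instance with $Y$ sufficiently large. Let $N_0$ be the least power of 2 with $N_0\ge Y^{1+\delta}$. Thus $N_0$ exceeds any of the quantities of order $Y^{1+o(1)}$ that appear below. Choose $N\in[N_0,2N_0)$ uniformly at random, and let
\[ \Pi=\mbox{the product of all primes in }[N,N+Y). \]
A sieve and a product tree compute $\Pi$ in time $N^{1+o(1)}$. The prime $p=N+y$ will be responsible for row $y$. For any fixed row $y^*$, the Prime Number Theorem gives
\begin{equation}\label{eq:prime}
\Pr[\,N+y^*\mbox{ is prime}\,]=\Omega(1/\log Y).
\end{equation}

For an offset $h$ with $Y<h\le N-Y$, we encode the lines by the set
\[ D=\{\,h+c+sN : (s,c)\in\cL\,\}. \]
Different lines give different numbers, and all these numbers lie strictly between $N+Y$ and $(S+2)N$. Let $x,y\in[0,Y)$ and $p=N+y$. Since $N\equiv-y \pmod p$, and since both $c$ and $x+sy$ lie in $[0,p)$, we have
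\begin{equation}\label{eq:line}
h+c+sN\equiv h+x \pmod p\quad\Longleftrightarrow\quad x+sy=c .
\end{equation}
Now define
\begin{equation}\label{eq:set}
\Lambda=\bigl([1,N+Y]\setminus(h+W)\bigr)\cup D,\qquad\mbox{so that}\quad|\Lambda|\le N+R .
\end{equation}
The interval $[1,N+Y]$ meets every residue class modulo $p$. Only classes with a representative in $[1,Y]$ are met twice, so each class $h+x$ is met exactly once. Together with (\ref{eq:line}), this proves the following.

\begin{lemma}\label{lem:miss}
Let $y\in[0,Y)$ and $p=N+y$. The residue classes modulo $p$ that $\Lambda$ misses are exactly the classes of the numbers $h+x$ for which $(x,y)$ is free. \qed
\end{lemma}

A missing class can be seen in the coefficients. For linear factors, the reason is Lagrange's identity $\prod_{r\in\F_p}(1-rt)=1-t^{p-1}$. The use of such gaps to study coverings of a finite field goes back to R\'edei \cite{Redei73}. We state the lemma for factors of higher degree, as needed in Section~5.

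\begin{lemma}\label{lem:gap}
Let $p$ be a prime, and let $\alpha,\beta\in\F_p[t]$ have degree at most $d$, with $d\ge1$, $\alpha(0)=0$ and $\beta(0)=1$. Write $f_a=\beta+a\alpha$. Let $\Lambda$ be a finite multiset of integers, let $F=\prod_{a\in\Lambda}f_a$, and let $m\ge1$ and $k$ be integers with
\[ d\,(|\Lambda|-mp+1)<k\le p-1-d . \]
\begin{enumerate}
\item[(a)] If every residue class modulo $p$ contains at least $m$ elements of $\Lambda$, then the coefficients of $t^k,\dots,t^{k+d-1}$ in $F$ are all zero.
\item[(b)] Suppose the class of $r$ contains exactly $m-1$ elements, and every other class at least $m$. If $f_r$ has a root in $\overline{\F}_p$ that is not a root of $\alpha$, then one of these $d$ coefficients is nonzero.
\end{enumerate}
\end{lemma}
\begin{proof}
Homogenizing $\prod_{r\in\F_p}(X+r)=X^p-X$ gives
\[ \prod_{r\in\F_p}f_r=\beta^p-\beta\alpha^{p-1}\equiv1\pmod{t^{p-1}}, \]
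because $\beta(t)^p=\beta(t^p)$ and $t$ divides $\alpha$. So a complete system of residues can be removed from a product without changing it modulo $t^{p-1}$.

In case (a) we remove $m$ such systems. The remaining product has degree at most $d(|\Lambda|-mp)<k$. As $k+d\le p-1$, the claim follows.

In case (b) we remove $m$ systems from $f_rF$. This gives $f_rF\equiv E\pmod{t^{p-1}}$, where $E$ is a product of $|\Lambda|+1-mp$ factors $f_a$, all with $a\not\equiv r$. In particular $\deg E<k$. Suppose that the $d$ coefficients vanish, and let $F_0$ be the part of $F$ of degree less than $k$. Then $f_rF_0\equiv E\pmod{t^{k+d}}$. Both sides have degree less than $k+d$, so $f_rF_0=E$. Let $\tau$ be a root of $f_r$ with $\alpha(\tau)\ne0$. Every factor of $E$ satisfies $f_a(\tau)=(a-r)\alpha(\tau)\neq0$, which contradicts $f_r(\tau)F_0(\tau)=0$. \qed
\end{proof}

\begin{theorem}\label{thm:ek}
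Computing $e_k(\Lambda)$, given $k$ and a set $\Lambda\subseteq\{1,\dots,n\}$, is quadratically hard.
\end{theorem}
\begin{proof}
Take $h=Y+1$, the set $\Lambda$ from (\ref{eq:set}), $n=(S+2)N$ and $k=R+2$. We use Lemma~\ref{lem:gap} with $\beta=1$, $\alpha=-t$ and $d=m=1$. The coefficient of $t^k$ in $\prod_{a\in\Lambda}(1-at)$ is $(-1)^ke_k(\Lambda)$, and $k$ is in the required range for every prime $p$ dividing $\Pi$.

For a negative instance, Lemmas~\ref{lem:miss} and \ref{lem:gap}(a) show that each such $p$ divides $e_k(\Lambda)$. For a positive instance, suppose that $p=N+y^*$ is prime. Then $\Lambda$ misses only the class of $r=h+x^*$. This class is nonzero, and the root $1/r$ of $f_r$ is not a root of $\alpha$. By Lemma~\ref{lem:gap}(b), $p$ does not divide $e_k(\Lambda)$. Now apply (\ref{eq:prime}) and Corollary~\ref{cor:transfer}. \qed
\end{proof}

\begin{corollary}\label{cor:weighted}
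The following problems are quadratically hard.
\begin{enumerate}
\item[(a)] Compute a prescribed coefficient of the characteristic polynomial of an $n\times n$ weighted threshold graph matrix with entries in $\{0,\dots,n\}$, even a diagonal one.
\item[(b)] Compute, as an exact fraction, the probability of exactly $k$ successes in $n$ independent trials whose success probabilities are given fractions of $O(\log n)$ bits.
\end{enumerate}
\end{corollary}
\begin{proof}
Let $d_i=i$ for $i\in\Lambda$, and $d_i=0$ otherwise. For (a), take this diagonal and $b=0$. For (b), let trial $i$ succeed with probability $d_i/(d_i+1)$. The answer is $e_k(\Lambda)/\prod_i(d_i+1)$, and the denominator can be computed in nearly linear time. \qed
\end{proof}

\section{The Laplacian Polynomial of a Threshold Graph}

The Laplacian eigenvalues of a threshold graph are integers \cite{Merris94,HK96}. In our notation, there is the eigenvalue 0 of the all-ones vector, and each position $i\in[1,n-1]$ of $b$ contributes one more eigenvalue.
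\begin{itemize}
\item If $b_i=0$, it is the number of ones before position $i$. We call it \emph{low}.
\item If $b_i=1$, it is $n$ minus the number of zeros before position $i$. We call it \emph{high}.
\end{itemize}
Indeed, the vector $(0,\dots,0,n-i,-1,\dots,-1)$ with $n-i$ in position $i$ is an eigenvector for this value, and these vectors are orthogonal to each other and to the all-ones vector.

The low eigenvalues can be prescribed freely, but they determine the high ones. We must arrange that the high eigenvalues neither create nor hide a missing residue class. We keep the setup of Section~\ref{sec:linear}, with
\[ h=5R,\qquad M=S+1,\qquad L=M(N+Y),\qquad K=8R . \]
Then $D\subseteq[1,L]$. For $j\in[1,L]$ let
\[ \mu_j=\begin{cases}
0 & \mbox{if $j\in h+W$,}\\
2 & \mbox{if $j\in D$,}\\
1 & \mbox{otherwise.}
\end{cases} \]
Our graph is $G_b$ for the word
\[ b=(1\,0^{\mu_1})(1\,0^{\mu_2})\cdots(1\,0^{\mu_L})\;1^K\;(0\,1^M)^K . \]
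Let $z_j=\mu_1+\dots+\mu_j$ for $0\le j\le L$, and $Z=z_L$. We have $|z_j-j|\le R$, and the number of vertices is
\[ n=L+Z+(M+2)K+1=Y^{1+\delta+o(1)} . \]
Fix a prime $p=N+y$ with $y\in[0,Y)$, and write
\[ L=Mp+\Delta,\qquad Z=Mp+\Delta',\qquad\mbox{where}\quad 0<\Delta\le R,\quad -R<\Delta'\le2R . \]
We count the eigenvalues in each class modulo $p$.

\paragraph{Low eigenvalues.}
These are the numbers $j\in[1,L]$ with multiplicity $\mu_j$, and the numbers $L+K+iM$ for $0\le i<K$. The interval $[1,L]$ meets every class at least $M$ times. For $x\in[0,Y)$, it meets the class of $h+x\in[5R,6R)$ exactly $M$ times. The numbers $L+K+iM$ have residues between $8R$ and $9R+8MR<p$, so they avoid these classes. By (\ref{eq:line}), the class of $h+x$ contains exactly $M-1$ low eigenvalues if $(x,y)$ is free. Every other class contains at least $M$.

\paragraph{High eigenvalues.}
These are the numbers $n-z$, where $z$ runs through the multiset $\cZ$ consisting of $z_0,\dots,z_{L-1}$, of $K$ copies of $Z$, and of $M$ copies of each of $Z+1,\dots,Z+K$.

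First we show that every class contains at least $M$ elements of $\cZ$. The multiset contains every integer of $[0,Z+K]\supseteq[0,Mp)$, except the numbers $z_j-1$ with $j\in D$. For $j=h+c+sN$ we have $j\equiv 5R+c-sy$ with $c,sy\in[0,R)$. So every exception has its residue in $[3R,7R]$. All these residues occur among $Z+1,\dots,Z+K$, which are congruent to $\Delta'+1,\dots,\Delta'+8R$ and have multiplicity $M$.

Next we show that the class of $n-h-x$ contains exactly $M$ elements of $\cZ$, for every $x\in[0,Y)$. All elements of $\cZ$ lie in $[0,Mp+10R]$. A repeated element is either some $z_j\le7R$ with $j\in h+W$, or it is at least $Z>Mp-R$. Hence a class whose residue lies strictly between $10R$ and $p-R$ contains at most $M$ elements. We have
\[ n-h-x\equiv\Delta+\Delta'+8(M+2)R+1-5R-x \pmod p . \]
As $M\ge2$, the right side lies between $25R$ and $16MR<p-R$, which proves the claim.

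\medskip
Let $\Lambda'$ be the multiset of all $n-1$ low and high eigenvalues. We have shown that the class of $h+x$ contains exactly $2M-1$ of them if $(x,y)$ is free, and that every other class contains at least $2M$. Moreover,
\[ |\Lambda'|-2Mp+1=\Delta+\Delta'+8(M+2)R+1<19MR\le p-2 . \]
The reversed characteristic polynomial of the Laplacian matrix is $\prod_{a\in\Lambda'}(1-at)$. We apply Lemma~\ref{lem:gap} to it with $\beta=1$, $\alpha=-t$, $d=1$, $m=2M$ and $k=19MR$. For a negative instance, $\Pi$ divides the coefficient of $t^k$. For a positive instance, it does not whenever $N+y^*$ is prime. By (\ref{eq:prime}) and Corollary~\ref{cor:transfer}, we obtain the following.

\begin{theorem}\label{thm:lap}
Computing a prescribed coefficient of the characteristic polynomial of the Laplacian matrix of a threshold graph with $n$ vertices is quadratically hard. \qed
\end{theorem}

\section{The Characteristic Polynomial of a Tree or a Cograph}

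For adjacency matrices we cannot simply make $\Lambda$ the spectrum. The squares of the eigenvalues sum to twice the number of edges, so a graph with $N$ distinct integer eigenvalues has $\Omega(N^{3/2})$ vertices. Instead we replace each factor $1-at$ by the polynomial of a small graph, and use Lemma~\ref{lem:gap} in full.

We say that a class of graphs \emph{has long progressions} if, given $U$, one can construct in time $U^{1+o(1)}$ graphs $G_0,\dots,G_U$ of the class, all with the same number $d=U^{o(1)}$ of vertices, such that
\[ P_{G_u}=\beta+u\alpha\qquad(0\le u\le U) \]
for some $\alpha,\beta\in\mathbb{Z}[t]$ with $\alpha\ne0$. Then automatically $\beta(0)=1$ and $\alpha(0)=0$.

\begin{lemma}\label{lem:prog}
If a class of graphs is closed under disjoint union and has long progressions, then computing a prescribed coefficient of the characteristic polynomial is quadratically hard on this class.
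\end{lemma}
\begin{proof}
Construct the progression for $U=2(S+2)N_0$. It does not depend on $N$, and $d=Y^{o(1)}$. Choose $h\in[Y+1,2Y]$ uniformly and independently of $N$, and take $\Lambda$ from (\ref{eq:set}). Let $G$ be the disjoint union of the graphs $G_a$ with $a\in\Lambda$. It has at most $Y^{1+\delta+o(1)}$ vertices and edges, and
\[ P_G=\prod_{a\in\Lambda}(\beta+a\alpha). \]
We ask for the coefficients of $t^k,\dots,t^{k+d-1}$, where $k=d(R+1)+1$. This $k$ is in the range of Lemma~\ref{lem:gap} with $m=1$. For a negative instance, Lemmas~\ref{lem:miss} and \ref{lem:gap}(a) show that $\Pi$ divides all these coefficients.

Now consider a positive instance. A nonzero coefficient of $\alpha=P_{G_1}-P_{G_0}$ has absolute value at most $2\,d!$, so it has only $Y^{o(1)}$ prime factors. By (\ref{eq:prime}), with probability $\Omega(1/\log Y)$ the number $p=N+y^*$ is a prime modulo which $\alpha\ne0$. Fix such an $N$.

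We claim that for all but at most $d+1$ values $r\in\F_p$, the polynomial $\beta+r\alpha$ has a root that is not a root of $\alpha$. In $\F_p[t]$, write $\alpha=J\alpha_1$ and $\beta=J\beta_1$ with $\alpha_1,\beta_1$ coprime. Since $J(0)\neq0$, the nonzero polynomial $\alpha_1$ vanishes at 0, so it is not constant. Hence $\beta_1+r\alpha_1$ is constant for at most one $r$. For any other $r$ it has a root $\tau$, and $\alpha_1(\tau)\ne0$ by coprimality. If $\tau$ is a root of $\alpha$, then it is one of the at most $d$ roots of $J$, and it determines $r=-\beta_1(\tau)/\alpha_1(\tau)$. This proves the claim.

The only class missed by $\Lambda$ is that of $r=h+x^*$, which is uniformly distributed over $Y$ different classes. So Lemma~\ref{lem:gap}(b) applies with probability at least $1-(d+1)/Y$. Corollary~\ref{cor:transfer} completes the proof. \qed
\end{proof}

Stars padded with isolated vertices form a progression, but they need $U$ vertices. To get down to $U^{o(1)}$, we do arithmetic with rational functions.

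A \emph{gadget} is a graph $H$ with a set $Q$ of contact vertices. Its function is
\[ \varphi_H(\lambda)=\mathbf 1_Q^T(\lambda I-A_H)^{-1}\mathbf 1_Q , \]
where $A_H$ is the adjacency matrix and $\mathbf 1_Q$ is the indicator vector of $Q$. A \emph{tree gadget} is a rooted tree whose only contact is the root. A \emph{cograph gadget} is a cograph in which every vertex is a contact. Sums of the functions of rooted trees were used by Salez \cite{Salez15} to realize prescribed eigenvalues. When all vertices are contacts, $\varphi_H$ is the coronal of \cite{MM11}.

Take a disjoint union of gadgets $H_j$, and join a new vertex to the contacts of those with $j\in I$. By the Schur complement formula, the new graph has the characteristic polynomial
\begin{equation}\label{eq:apex}
\Bigl(\lambda-\sum_{j\in I}\varphi_{H_j}\Bigr)\prod_j\chi(H_j,\lambda).
\end{equation}
It is a forest if we use tree gadgets, and a cograph if we use cograph gadgets.

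Fix one of the two kinds of gadgets, and a parameter $m\ge1$. We call a rational function \emph{cheap} if we can write it, in time polynomial in $m$, as an integer linear combination of gadget functions, where the number of terms, the sizes of the gadgets and the absolute values of the coefficients are bounded by a fixed polynomial in $m$.

\begin{lemma}\label{lem:cheap}
For both kinds of gadgets and every $m$, there are linearly independent rational functions $\rho_0,\dots,\rho_m$ such that all $\rho_i$ and all quotients $(\rho_j-\rho_i)/(j-i)$ with $0\le i<j\le m$ are cheap.
\end{lemma}
\begin{proof}
\emph{Trees.} The function of a rooted tree is $1/(\lambda-\sigma)$, where $\sigma$ is the sum of the functions of the subtrees rooted at the children of the root. The star with $i$ leaves, rooted at its center, has the function
\[ \rho_i=\frac{\lambda}{\lambda^2-i}. \]
These functions have different poles, so they are linearly independent. For $i<j$ we use a small instance of a construction of Csikv\'ari \cite{Csikvari10}. The root has $i$ leaves and $j-i-1$ further children. Each of these further children has a single child, which has $i$ leaves. A further child has the function
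\[ \frac1{\lambda-\rho_i}=\frac{\lambda^2-i}{\lambda(\lambda^2-i-1)}. \]
So the function of the whole tree is
\[ \left(\frac{\lambda^2-i}{\lambda}-\frac{(j-i-1)(\lambda^2-i)}{\lambda(\lambda^2-i-1)}\right)^{-1}
=\frac{\lambda(\lambda^2-i-1)}{(\lambda^2-i)(\lambda^2-j)}
=\rho_j-\frac{\rho_j-\rho_i}{j-i}. \]

\emph{Cographs.} Write $\theta_c=1/(\lambda-c)$. An $r$-regular graph with $w$ vertices has the function $w\theta_r$. For even $r\ge0$, the clique $K_{r+1}$ and the complement of a perfect matching on $r+2$ vertices are $r$-regular cographs. Taking the difference shows that $\theta_r$ is cheap for even $r\in[0,10m]$. Taking disjoint unions gives $r$-regular cographs with any positive number $w\ge r(r+1)$ of vertices. We set
\[ c_i=8m+2i,\qquad\rho_i=c_i\,\theta_{c_i}\qquad(0\le i\le m). \]
These functions are cheap and linearly independent.

Let $c$ be one of the $c_i$, let $a$ be even with $6m<a\le8m$, and let $\nu\in\{1,2\}$. Put $r=c-a$ and $w=ac/\nu$. Then $r$ is even, $0\le r<4m$, and $w>18m^2>r(r+1)$. Join an $r$-regular cograph on $w$ vertices to $\nu$ isolated vertices. The solution of $(\lambda I-A)\xi=\mathbf 1$ takes a constant value $\xi_1$ on the first part and $\xi_2$ on the second, where
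\[ (\lambda-r)\xi_1-\nu\xi_2=1,\qquad\lambda\xi_2-w\xi_1=1 . \]
The determinant of this system is $\lambda(\lambda-r)-\nu w=(\lambda-c)(\lambda+a)$. So the join has the function
\[ w\xi_1+\nu\xi_2=\frac{(w+\nu)\lambda+2\nu w-\nu r}{(\lambda-c)(\lambda+a)}
=(w+\nu)\,\theta_c-\frac{(a-\nu)^2}{\nu}\,\omega_{a,c}, \]
where $\omega_{a,c}=c\,\theta_c\,\theta_{-a}$. The integers $(a-1)^2$ and $(a-2)^2/2$ are coprime, so $\omega_{a,c}$ is cheap.

We have $(a+c)\,\omega_{a,c}=c\,\theta_c-c\,\theta_{-a}$. For $i<j$, this gives
\begin{equation}\label{eq:cograph}
\frac{a+c_j}{j-i}\,\omega_{a,c_j}-\frac{a+c_i}{j-i}\,\omega_{a,c_i}
=\frac{\rho_j-\rho_i}{j-i}-2\theta_{-a}.
\end{equation}
The case $i=0$, $j=1$ shows that $2\theta_{-a}$ is cheap for every admissible $a$. For general $i<j$, choose $a$ with $6m<a\le8m$ and $a\equiv-c_i\pmod{2(j-i)}$. This $a$ is even, and both coefficients on the left of (\ref{eq:cograph}) are integers. Hence $(\rho_j-\rho_i)/(j-i)$ is cheap. \qed
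\end{proof}

Lemma~\ref{lem:cheap} lets us divide suitable functions by small primes. We now find one function that can be divided by many primes at once.

\begin{lemma}\label{lem:long}
The class of forests and the class of cographs have long progressions.
\end{lemma}
\begin{proof}
Let $q_1,\dots,q_r$ be the first $r$ primes, with $r$ minimal such that $q=q_1\cdots q_r>U$. Since $(r-1)!\le U$, we have $r=O(\log U/\log\log U)$. Apply Lemma~\ref{lem:cheap} with $m=q_1+\dots+q_r=(\log U)^{O(1)}$. Let $H_1,\dots,H_l$ be all the gadgets in the resulting linear combinations. Their total size is $m^{O(1)}$.

Let $\Theta$ be the $\mathbb{Q}$-linear map on polynomials of degree at most $m$ that sends $X^i$ to $\rho_i$. It is injective. Define
\[ T(X)=\prod_{i=1}^r(X^{q_i}-1),\qquad\psi=\frac{\Theta(T)}{q}\neq0 . \]
The function $\Theta(T)$ is a signed sum of $2^r$ functions $\rho_a$. Expanding all factors of $T$ but the $i$th shows that $\Theta(T)/q_i$ is a signed sum of $2^{r-1}$ functions $(\rho_{a+q_i}-\rho_a)/q_i$. All these summands are cheap.

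For $0\le u\le U$, the Chinese Remainder Theorem gives integers $u_0,\dots,u_r$ with
\[ \frac uq=u_0+\sum_{i=1}^r\frac{u_i}{q_i},\qquad|u_0|\le r,\qquad0\le u_i<q_i\quad(1\le i\le r). \]
Multiplying by $\Theta(T)$, we obtain in time $U^{o(1)}$ integers $\gamma_j(u)$ with
\[ u\psi=\sum_{j=1}^l\gamma_j(u)\,\varphi_{H_j},\qquad|\gamma_j(u)|\le B , \]
where the integer $B=2^rm^{O(1)}=U^{o(1)}$ does not depend on $u$.

Let $G_u$ consist of $2B$ copies of every $H_j$ and one new vertex, which is joined to the contacts of exactly $B-\gamma_j(u)$ copies of $H_j$. The number of vertices is $U^{o(1)}$ and is the same for all $u$. By (\ref{eq:apex}),
\[ \chi(G_u,\lambda)=\Bigl(\lambda-B\sum_{j=1}^l\varphi_{H_j}+u\psi\Bigr)\prod_{j=1}^l\chi(H_j,\lambda)^{2B}. \]
This is a nonconstant affine function of $u$, and so is the reversed polynomial $P_{G_u}$. \qed
\end{proof}

\begin{theorem}\label{thm:main}
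Computing a prescribed coefficient of $\chi(G,\lambda)$ is quadratically hard for trees $G$ with $n$ vertices, and also for cographs $G$ with $n$ vertices.
\end{theorem}
\begin{proof}
Lemmas~\ref{lem:prog} and \ref{lem:long} give the result for cographs and for forests. Given a forest $G$, join a new vertex to one vertex of each component, obtaining a tree $T$. Attach a leaf to the new vertex, obtaining a tree $T'$. Expansion along this leaf gives $\chi(T',\lambda)=\lambda\,\chi(T,\lambda)-\chi(G,\lambda)$. So every coefficient for $G$ is the difference of two coefficients for trees. \qed
\end{proof}

The cographs in this proof have $n^{1+o(1)}$ edges, so the bound also holds when they are given by adjacency lists.

\begin{corollary}
Counting the matchings with exactly $k$ edges in a tree with $n$ vertices, where $k$ is part of the input, is quadratically hard.
\end{corollary}
\begin{proof}
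For a tree $T$, the coefficient of $t^{2k}$ in $P_T$ is $(-1)^k$ times this number, and the odd coefficients vanish. \qed
\end{proof}

\section{Matching Upper Bounds in the Bit Model}

For completeness, we recall why the exponent 2 cannot be raised. The methods are those of \cite{Furer14,Furer15}, and we claim no novelty for them. We write $\tilde O$ for bounds up to logarithmic factors. Modulo an integer of $B$ bits, polynomials of degree $n$ can be multiplied in time $\tilde O(nB)$ \cite{GG13}. By multiplying in pairs, the same bound holds for a product of at most $n$ polynomials, or $2\times2$ polynomial matrices, whose degrees sum to $O(n)$. This covers products of linear factors, and hence Laplacian matrices of threshold graphs. By \cite[Sect.~3]{Furer15}, it also covers weighted threshold graph matrices.

For a rooted tree or a cograph $H$, consider the pair of polynomials $(\chi,\pi)$, where $\pi=\chi\varphi_H$. The pair of a composite graph is bilinear in the pairs of its two parts:
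\[ \begin{array}{ll}
\mbox{second root becomes a child of the first:}\quad & (\chi_1\chi_2-\pi_1\pi_2,\;\pi_1\chi_2),\\
\mbox{disjoint union:} & (\chi_1\chi_2,\;\pi_1\chi_2+\chi_1\pi_2),\\
\mbox{join:} & (\chi_1\chi_2-\pi_1\pi_2,\;\pi_1\chi_2+\chi_1\pi_2+2\pi_1\pi_2).
\end{array} \]
In a binary expression for $H$, follow the path that always enters the larger part, and compute the pairs of the smaller parts recursively. The pair of $H$ is then obtained from a product of $2\times2$ matrices whose degrees sum to at most $n$. The recursion has depth $O(\log n)$, so the total time is again $\tilde O(nB)$.

All coefficients have $O(n\log n)$ bits. A modulus with $B=O(n\log n)$ bits therefore gives the whole polynomial in time $\tilde O(n^2)$. Under SETH, the exponent of each problem in Theorems~\ref{thm:ek}--\ref{thm:main} is thus exactly 2. In contrast, a claimed value of a coefficient can be checked in randomized time $\tilde O(n)$, by computing modulo a random prime of $O(\log n)$ bits.

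\section{Open Problems}

Under SETH, we have determined the exponent of the bit complexity of one coefficient for trees, cographs, weighted threshold graph matrices with small entries, and Laplacian matrices of threshold graphs. The most immediate question concerns the adjacency matrix of an unweighted threshold graph. Lemma~\ref{lem:prog} does not apply there, because this class is not closed under disjoint union.

Our reductions use randomness, in particular to isolate a free point, and it would be good to derive the same bounds from the deterministic form of SETH. They also rely on divisibility, and say nothing about the cost of comparing a coefficient with a given integer. Finally, they need the freedom to choose the set $\Lambda$. They do not exclude a subquadratic algorithm for a single Stirling number of the first kind, which is the case $\Lambda=\{1,\dots,n\}$.

\end{document}
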